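# Asymptotic normality in semiparametric quantile regression using a one-sided Taylor inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels, Karim and Verhasselt estimate conditional quantiles by local polynomial likelihood in a family of asymmetric densities. A short, self-contained proof of the asymptotic normality of their estimators is given. One inequality, averaged over a ball, yields both the rate of convergence and the linear representation. No higher derivatives of the log-likelihood, convexity lemma or entropy bounds are used. The reference density is either a Student-t density, or a positive log-concave density satisfying a moment condition slightly stronger than finite Fisher information. With $p$ the smaller polynomial degree, the joint limit law is obtained in its published form when $nh^{2p+5}$ is bounded. For arbitrary bandwidths with $h\to0$ and $nh\to\infty$, this law and the limit laws for derivatives and quantiles hold up to non-random remainders of stated order. Examples show that neither the moment condition nor the remainders can be omitted in general.

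*Keywords:* Asymptotic distribution, Local likelihood, Local polynomial fitting, Weak convexity

## 1. Introduction

Local likelihood combines a parametric model for the response with nonparametric modelling of the covariate effect. Gijbels, Karim and Verhasselt [1] apply it to the asymmetric location-scale family of [2], and obtain quantile curves that do not cross. An extension to censored data is in [3]. The main theoretical result of [1] is the joint asymptotic normality of the location and scale estimators (Theorem 4.1 there), with its consequences for derivatives and quantiles (Theorems 4.2 and 4.3).

Smooth local likelihoods were studied in [4] under concavity, in [5] for several parameter functions, and in [6] without concavity on a compact parameter space. Non-smooth criteria are usually handled in one of two ways. The first goes back to Huber [7]. In its present form it uses entropy bounds, a decomposition into shells to find the rate, and then a uniform local expansion [8, Chapters 5 and 19]. The second is much shorter, but needs a concave criterion; see [9].

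The present log-likelihood may have a kink, and it is never jointly concave in location and log-scale (Remark 3.1). The proof in [1] follows [4], and relies on both concavity and a cubic Taylor expansion. For the Laplace density, that expansion misses all curvature in the location direction, because the second derivative vanishes almost everywhere.

In this paper we use only a *one-sided* Taylor inequality of first order. The advantages are:

- a deterministic lemma with a proof of a few lines (Lemma S1.2) gives the rate and the linear representation together, from variances computed at fixed points;
- kinks need no separate treatment, and the estimator need not solve a score equation;
- the result concerns the global maximizer over all polynomials;
- both bias formulas come from one weighted least squares equation.

Beyond calculus and integration theory, we use the contraction principle, Skorokhod's representation and the Lindeberg–Feller theorem. No result of [1], [2] or [4] is used.

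Several ideas are borrowed. The one-sided inequality expresses the weak convexity of a convex function composed with a smooth map; see [10]. Brunel [11] uses weak convexity in a central limit theorem for geodesically convex criteria. Testing optimality through gradients at other points is Minty's device [12]. Bounding a random field by an integral is familiar from [13], and the normalization by $1+|\tau|$ below is Huber's [7]. The consistency proof is of Wald's type [14], and we centre at a population solution, as in [15]. Our contribution is the averaging argument that joins these ideas, which we have not seen elsewhere, and its application to this model.

Section 2 recalls the estimator. Section 3 states the results and says exactly how they differ from those printed in [1]. Section 4 concludes. The proofs and three counterexamples are in the Supplementary Material.

## 2. Semiparametric conditional quantile estimation

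Fix $\alpha\in(0,1)$ and a symmetric unimodal reference density $f$. With $\rho_\alpha(z)=z(\alpha-\mathbb I(z<0))$ and $u=(u_1,u_2)\in\mathbb R^2$, put

$$g(z)=2\alpha(1-\alpha)f(\rho_\alpha(z)),\qquad z_u(y)=(y-u_1)e^{-u_2},\qquad g_u(y)=e^{-u_2}g(z_u(y)),$$

and $\ell(y;u)=\ln g_u(y)$. The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. The covariate has density $f_X$, and given $X=x$ the response has density $g_{\theta(x)}$, where $\theta=(\theta_1,\theta_2)$. If $C_\alpha(\beta)$ is the $\beta$th quantile of $g$, the conditional quantile is

$$q_\beta(x)=\theta_1(x)+C_\alpha(\beta)e^{\theta_2(x)}.$$

For a point $x_0$, a kernel $K$ and a bandwidth $h$, let $U_i=(X_i-x_0)/h$. Let $(\widehat\pi_1,\widehat\pi_2)$ be any measurable maximizer of

$$\sum_{i=1}^nK(U_i)\,\ell\big(Y_i;(\pi_1(X_i),\pi_2(X_i))\big)\tag{1}$$

over all polynomials $\pi_r$ of degree at most $p_r$, $r\in\{1,2\}$. It is defined arbitrarily if there is no maximizer. The estimators are $\widehat\theta_r^{(v)}(x_0)=\widehat\pi_r^{(v)}(x_0)$, for $0\le v\le p_r$, and

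$$\widehat q_\beta(x_0)=\widehat\theta_1(x_0)+C_\alpha(\beta)e^{\widehat\theta_2(x_0)}.$$

## 3. Asymptotic results

### 3.1. Notations and assumptions

Write $p=\min(p_1,p_2)$, $d=p_1+p_2+2$ and $\theta_{r,j}=\theta_r^{(j)}(x_0)/j!$. Let $\overline\theta_r$ be the Taylor polynomial of $\theta_r$ at $x_0$ of degree $p_r$. The scaled estimation error $\widehat a\in\mathbb R^d$ has entries

$$\widehat a_{rv}=h^v\big\{\widehat\theta_r^{(v)}(x_0)-\theta_r^{(v)}(x_0)\big\}/v!.$$

Let $\varphi=-\ln g$, with right derivative $\varphi'$. The score is

$$\psi(y;u)=D(u)\chi(z_u(y)),\qquad \chi(z)=\big(\varphi'(z),\,z\varphi'(z)-1\big)^T,\qquad D(u)=\operatorname{diag}(e^{-u_2},1).$$

With $\gamma_j=\int_0^\infty s^{j-1}f'(s)^2/f(s)\,ds$, put

$$\mathcal I(u)=\operatorname{diag}\big(2\alpha(1-\alpha)\gamma_1e^{-2u_2},\,2\gamma_3-1\big),\qquad \Omega(x)=f_X(x)\mathcal I(\theta(x))=\operatorname{diag}(\omega_1(x),\omega_2(x)).$$

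Let $Z(s)$ be the block diagonal $2\times d$ matrix with blocks $(1,s,\dots,s^{p_r})$. The quantities (18)–(21) of [1] are then

$$\Sigma=\int KZ^T\Omega(x_0)Z\,ds,\qquad\Gamma=\int K^2Z^T\Omega(x_0)Z\,ds,\qquad\Lambda=\int sKZ^T\Omega'(x_0)Z\,ds,$$

$$W^n=\frac1{\sqrt{nh}}\sum_{i=1}^nK(U_i)Z(U_i)^T\psi\big(Y_i;\overline\theta(X_i)\big).$$

The equivalent kernel $K_{v,k}$ (see [16]) is the unique product of $K$ and a polynomial of degree at most $k$ such that

$$\int K_{v,k}(s)P(s)\,ds=P^{(v)}(0)\quad\text{for every polynomial $P$ of degree at most $k$.}\tag{2}$$

**Assumptions.**

**(B1)** Either $f$ is a Student-t density, or $f$ is positive and log-concave and, for some $c>1$,
$$\int_0^\infty(1+s^2)\big\{(f'/f)(cs)\big\}^2f(s)\,ds<\infty.$$

**(B2)** Near $x_0$, the function $\theta_r$ has $p_r+2$ continuous derivatives, and $f_X$ is positive and continuously differentiable.

**(B3)** $K$ is a symmetric, square integrable probability density on $[-1,1]$.

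**(B4)** $h\to0$ and $nh\to\infty$.

The normal, Laplace and logistic densities satisfy (B1), since $f'/f$ grows at most linearly for them. So all four reference densities used in [1] are covered.

**Remark 3.1.** Assumption (A6) of [1] requires every second partial derivative $\psi_{rs}$ of $\ell$ to be negative. No density satisfies it. Indeed, $\psi_2$ is a function of $\rho_\alpha(z_u(y))$ alone, and the $u_1$-derivative of this argument changes sign at $y=u_1$. Hence $\psi_{12}$ cannot be negative on both sides of that point.

Nor can (A6) be read as joint concavity. The function $u\mapsto\ell(y;u)+u_2$ is constant on the line $u_1=y$. If it were concave, it would be constant on all parallel lines, and $g$ would be constant on each half-line.

We therefore read (A6) for $r=s$. It then makes $f$ positive and log-concave, which is all that we retain.

**Remark 3.2.** With $c=1$, the integral condition in (B1) is Assumption (A3) of [1]. Requiring $c>1$ gives the score a finite variance *near* the true parameter, which the proof of Lemma S2.1 in [1] uses tacitly. This is our only strengthening of the assumptions. Without it, the vector $\mathbb E[W^n]$ in the statement can be infinite (Example 1 in Section S2).

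The conditions $f_X(x_0)>0$ and $\int K^2<\infty$ are needed to define $\Sigma^{-1}$ and $\Gamma$. We do not need $nh^3\to\infty$, nor second or third derivatives of $f$.

### 3.2. Asymptotic results for the local likelihood estimators

**Theorem 3.1.** Under (B1)–(B4), the maximum of (1) is attained with probability tending to one. There are non-random vectors $e_n=o(h^{p+2})$ such that

$$(\Sigma^{-1}\Gamma\Sigma^{-1})^{-1/2}\Big\{\sqrt{nh}\,(\widehat a-e_n)-(\Sigma^{-1}-h\Sigma^{-1}\Lambda\Sigma^{-1})\mathbb E[W^n]\Big\}\xrightarrow{D}\mathcal N_d(0,\mathbf I_d).$$

If $nh^{2p+5}=O(1)$, then $e_n$ can be deleted, which gives the conclusion of Theorem 4.1 of [1].

**Theorem 3.2.** Assume (B1)–(B4). Fix $r\in\{1,2\}$, let $k=p_r$ and $0\le v\le k$, and put

$$M_{v,j}=\int s^jK_{v,k}(s)\,ds,\qquad M_{-1,j}=0,\qquad\sigma_{r,v}^2=\frac1{\omega_r(x_0)}\int K_{v,k}^2(s)\,ds.$$

(i) If $k-v$ is odd, let $\mathrm{ABias}_{r,v}=h^{k+1-v}\,\theta_{r,k+1}M_{v,k+1}$.

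(ii) If $k-v$ is even, let
$$\mathrm{ABias}_{r,v}=h^{k+2-v}\Big[\theta_{r,k+2}M_{v,k+2}+\theta_{r,k+1}\frac{\omega_r'(x_0)}{\omega_r(x_0)}\big(M_{v,k+2}-vM_{v-1,k+1}\big)\Big].$$

In both cases,

$$\sqrt{nh^{2v+1}}\;\sigma_{r,v}^{-1}\Big\{\widehat\theta_r^{(v)}(x_0)-\theta_r^{(v)}(x_0)-\mathrm{ABias}_{r,v}-h^{-v}e_{r,v}\Big\}\xrightarrow{D}\mathcal N(0,1).$$

Here $e_{r,v}=o(h^{k+2})+O(\varepsilon_r)$ is non-random, with $\varepsilon_1=h^{p_1+p+2}$ and $\varepsilon_2=h^{2p+2}$. It can be deleted if $nh^{2k+5}=O(1)$ and $nh\varepsilon_r^2\to0$.

**Theorem 3.3.** Assume (B1)–(B4), and let $0<\beta<1$. There is a non-random $e_q=o(h^{p+2})+O(h^{2p+2})$ such that

$$\sqrt{nh}\Big\{\widehat q_\beta(x_0)-q_\beta(x_0)-\mathrm{ABias}_{1,0}-C_\alpha(\beta)e^{\theta_2(x_0)}\mathrm{ABias}_{2,0}-e_q\Big\}\xrightarrow{D}\mathcal N(0,\sigma_q^2),$$

where $\sigma_q^2=\sigma_{1,0}^2+C_\alpha^2(\beta)e^{2\theta_2(x_0)}\sigma_{2,0}^2$.

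**Remark 3.3.** All remainders can be deleted if $p\ge1$ and $nh^{2p+5}=O(1)$, or if $p=0$ and $nh^5\to0$. The conclusions of Theorems 4.1–4.3 of [1] then hold as printed. For $p_1=p_2\ge1$, this includes the optimal bandwidth orders $n^{-1/(2p+3)}$ and $n^{-1/(2p+5)}$. Outside these ranges the printed statements can be false (Examples 2 and 3).

In [1], each bias term carries a factor $1+O(h)$. If $p_1=p_2\ge1$ and the bias coefficient is non-zero, this factor absorbs our remainder in case (i), for every bandwidth satisfying (B4). The same holds in case (ii) if $\theta_r^{(k+2)}$ and $f_X'$ are Lipschitz, because the proof then gives $O(h^{k+3})$ in place of $o(h^{k+2})$.

**Remark 3.4.** The proofs also cover boundary points $x_0=x_\partial+bh$, when (B2) holds one-sidedly at $x_\partial$. Replace $K$ by its restriction to $\{s:x_0+hs\in\operatorname{supp}f_X\}$, and normalize at $x_\partial$ in Section S1. The matrices $\Sigma,\Gamma,\Lambda$ then depend on $n$, but converge.

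Symmetry of $K$ is used only for $p=0$ in Step 2 of Section S1.2, and to simplify (S.9). Hence Theorem 3.1 holds with $e_n=o(h^{p+2})+O(h^{2p+2})$. Theorems 3.2 and 3.3 hold with $h^v\mathrm{ABias}_{r,v}$ replaced by the two explicit terms of (S.9).

## 4. Further discussion

Concavity is normally used twice: to make pointwise approximations uniform, and to exclude distant maximizers. Here the one-sided inequality does the first job at all scales near the truth simultaneously, and Fatou's lemma does the second. The model enters the proof of Theorem 3.1 only through Lemma S1.1. As in [1], the index $\alpha$ is known; its estimation is not treated.

---

# SUPPLEMENTARY MATERIAL

## S1. Proofs of the theoretical results

All statements are equivariant under increasing affine transformations of $Y$, so we assume $\theta(x_0)=0$. The letter $C$ denotes a constant that may change from line to line.

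### S1.1. Necessary lemmas

The first lemma concerns a single observation.

**Lemma S1.1.** Under (B1), there are an open square $V\subset\mathbb R^2$ centred at $0$, a number $\kappa>0$, and functions $G\ge1$ and $\overline g$ with $\int G^2\overline g<\infty$, such that the following hold.

(i) For all $y$ and all $u,w\in V$, we have $g_u(y)\le\overline g(y)$, $\;|\ell(y;u)|+|\psi(y;u)|\le G(y)$, and
$$\ell(y;w)\le\ell(y;u)+\psi(y;u)^T(w-u)+G(y)|w-u|^2.\tag{S.1}$$

(ii) For all $y$ and all $u\in\mathbb R^2$,
$$\ell(y;u)\le C+\min\big\{-u_2,\ \kappa u_2-(1+\kappa)\ln|y-u_1|\big\}.$$

(iii) The matrix $\int\chi\chi^Tg$ equals $\mathcal I(0)$ and is positive definite. On $V\times V$, the mean score $\lambda(u,w)=\int\psi(y;u)g_w(y)\,dy$ is differentiable in $u$, and
$$\lambda(w,w)=0,\qquad\partial_u\lambda(u,w)=-\mathcal I(w)+O(|u-w|)\quad\text{uniformly.}$$
Its first component vanishes whenever $u_1=w_1$.

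The second lemma is the key step.

**Lemma S1.2.** Let $\xi,\tau\in\mathbb R^d$, $m=1+|\tau|$ and $A,A'\ge0$. Let $R:\mathbb R^d\to\mathbb R^d$ be measurable, and suppose that

$$\{\xi+R(t)\}^T(t-\tau)\le A|t-\tau|^2+A'm^2\qquad\text{whenever }|t-\tau|\le m.$$

Then, for every $\eta\in(0,1/3]$,

$$\frac{|\xi|}{m}\le9\eta A+\frac{A'}\eta+\frac{C_d}{\eta^d}\int_{\mathbb R^d}\frac{|R(t)|}{(1+|t|)^{d+1}}\,dt,$$

where $C_d$ depends only on $d$.

The integral does not involve $\tau$. It can therefore be controlled before anything is known about the rate of the estimator.

### S1.2. Proof of Theorem 3.1

Let $\mu_n$ be the measure with mass $K(U_i)/(nh)$ at each point $(U_i,Y_i)$. For $a=(a_1,a_2)\in\mathbb R^{p_1+1}\times\mathbb R^{p_2+1}$, put $u_a(s)=\overline\theta(x_0+hs)+Z(s)a$ and

$$L_n(a)=\int\ell(y;u_a(s))\,d\mu_n,\qquad S_n(a)=\int Z(s)^T\psi(y;u_a(s))\,d\mu_n,\qquad S(a)=\mathbb E\,S_n(a).$$

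With $N=\sqrt{nh}$, we have $W^n=NS_n(0)$, and $\widehat a$ maximizes $L_n$. Fix a closed ball $\mathcal B$ about $0$ such that $u_a(s)\in V$ for $a\in\mathcal B$, $|s|\le1$ and large $n$. For $|H(s,y)|\le CG(y)$ and large $n$, independence and a change of variable give

$$\begin{aligned}\mathbb E\int H\,d\mu_n&=\iint K(s)H(s,y)f_X(x_0+hs)\,g_{\theta(x_0+hs)}(y)\,dy\,ds,\\ N^2\operatorname{Var}\int H\,d\mu_n&\le C\iint K^2(s)H^2(s,y)\,\overline g(y)\,dy\,ds.\end{aligned}\tag{S.2}$$

**Step 1: consistency.** By (S.2) and dominated convergence, in probability,

$$L_n(0)\to f_X(x_0)\int g\ln g,\qquad\int H\,d\mu_n\to f_X(x_0)\iint HKg$$

for each bounded continuous $H$. Use a countable convergence-determining family of such $H$. Every subsequence then has a further subsequence along which, almost surely, $L_n(0)$ converges and $\mu_n$ converges weakly. Fix such a subsequence and sample point. We claim that $L_n(a_n)\ge L_n(0)$ forces $a_n\to0$.

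By Skorokhod's representation, the normalized measures $\mu_n$ are the laws of pairs $(\widetilde U_n,\widetilde Y_n)$ that converge almost surely to a pair $(\widetilde U,\widetilde Y)$ with density $K(s)g(y)$. The variables $\ell_n=\ell(\widetilde Y_n;u_{a_n}(\widetilde U_n))$ satisfy

$$\liminf\mathbb E\,\ell_n\ge\int g\ln g>-\infty.\tag{S.3}$$

Suppose the claim fails. Pass to a subsequence on which $a_n$ stays away from $0$, and each block $a_{n,r}$ either converges or tends to infinity with a convergent direction. A non-zero polynomial is almost surely non-zero at $\widetilde U$. So the first coordinate of $u_{a_n}(\widetilde U_n)$ converges almost surely to a function of $\widetilde U$, which is infinite if $|a_{n,1}|\to\infty$. Its distance to $\widetilde Y_n$ therefore has an almost sure limit in $(0,\infty]$. Apply Lemma S1.1(ii) in three cases.

- If $|a_{n,2}|\to\infty$, let $P$ be the polynomial whose coefficient vector is $\lim a_{n,2}/|a_{n,2}|$. Then $\ell_n/|a_{n,2}|\le C$, and its upper limit is at most $\min\{-P(\widetilde U),\kappa P(\widetilde U)\}<0$.
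- If $a_{n,2}$ converges and $|a_{n,1}|\to\infty$, then $\ell_n\le C$ and $\ell_n\to-\infty$.
- If $a_n\to a\ne0$, then $\ell_n\le C$ and $\ell_n\to\ln g_{Z(\widetilde U)a}(\widetilde Y)$. By Jensen's inequality this limit has mean strictly below $\int g\ln g$, since $g_u\ne g$ for $u\ne0$.

In each case Fatou's lemma contradicts (S.3). Hence $\sup\{|a|:L_n(a)\ge L_n(0)\}\to0$ in probability. As $L_n$ is continuous, its maximum is attained with probability tending to one, and $\widehat a=o_P(1)$.

**Step 2: the centre.** Let $\delta(s)=(\theta-\overline\theta)(x_0+hs)$, so that $\delta_r=O(h^{p_r+1})$ on $[-1,1]$. By (S.2),

$$S(a)=\int K(s)f_X(x_0+hs)Z(s)^T\lambda\big(u_a(s),\theta(x_0+hs)\big)\,ds.$$

Lemma S1.1(iii) gives, for $a\in\mathcal B$,

$$S'(a)=-\Sigma_h+O(|a|+h^{p+1}),\qquad\Sigma_h=\int KZ^T\Omega(x_0+hs)Z\,ds=\Sigma+h\Lambda+o(h),\tag{S.4}$$

and

$$S(0)=\int KZ^T\Omega(x_0+hs)\,\delta\,ds+O(h^{2p+2}).$$

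Thus $S(0)=O(h^{\max(2,p+1)})$, where for $p=0$ we use $\int sK=0$.

For large $n$, the map $a\mapsto a+\Sigma^{-1}S(a)$ is a contraction of a fixed small ball into itself, with constant $1/2$. Its fixed point $a^*$ satisfies $S(a^*)=0$ and $|a^*|\le C|S(0)|$. By (S.4), $S(0)=\Sigma_ha^*+O(h^{p+3})$, and so

$$a^*=(\Sigma^{-1}-h\Sigma^{-1}\Lambda\Sigma^{-1})S(0)+e_n,\qquad e_n=o(h^{p+2}).\tag{S.5}$$

**Step 3: averaging.** Put $\tau=N(\widehat a-a^*)$, $m=1+|\tau|$ and $W=NS_n(a^*)$. Define

$$R_n(t)=N\big\{(S_n-S)(a^*+t/N)-(S_n-S)(a^*)\big\}$$

if $a^*+t/N\in\mathcal B$, and $R_n(t)=0$ otherwise. By (S.2), $\mathbb E|R_n(t)|^2$ is bounded uniformly in $t$ and large $n$. For fixed $t$ it tends to zero by dominated convergence, because $\psi(y;\cdot)$ is continuous at $0$ for all but countably many $y$. Fubini's theorem and dominated convergence give

$$\mathbb E\int\frac{|R_n(t)|}{(1+|t|)^{d+1}}\,dt\to0.\tag{S.6}$$

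Steps 1 and 2 show that $m/N=o_P(1)$. So, with probability tending to one, $a=a^*+t/N$ lies in $\mathcal B$ whenever $|t-\tau|\le m$. For these $t$, inequality (S.1) yields

$$0\le N^2\{L_n(\widehat a)-L_n(a)\}\le NS_n(a)^T(\tau-t)+A_n|t-\tau|^2,$$

where $A_n=C\int G\,d\mu_n=O_P(1)$. By (S.4) and $S(a^*)=0$,

$$NS_n(a)=W-\Sigma t+R_n(t)+O\big((h+m/N)m\big).$$

Combining the last two displays,

$$\{W-\Sigma\tau+R_n(t)\}^T(t-\tau)\le(A_n+\|\Sigma\|)|t-\tau|^2+C(h+m/N)m^2.$$

Lemma S1.2 and (S.6) now give $|W-\Sigma\tau|/m\le9\eta(A_n+\|\Sigma\|)+o_P(1)$ for each fixed $\eta\in(0,1/3]$. Since $\eta$ is arbitrary,

$$|W-\Sigma\tau|=o_P(1)\,(1+|\tau|).\tag{S.7}$$

**Step 4: the limit.** The vector $W$ is the sum of the i.i.d. vectors $N^{-1}K(U_i)Z(U_i)^T\psi(Y_i;u_{a^*}(U_i))$. They are centred, because $S(a^*)=0$. By dominated convergence and Lemma S1.1(iii), $\operatorname{Cov}W\to\Gamma$. For each $\epsilon>0$, the Lindeberg sum is at most

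$$C\iint K^2G^2\,\mathbb I(CKG>\epsilon N)\,\overline g\,dy\,ds\to0.$$

Hence $W\xrightarrow{D}\mathcal N_d(0,\Gamma)$. From (S.7) we get first $\tau=O_P(1)$, and then

$$N(\widehat a-a^*)=\Sigma^{-1}W+o_P(1)\xrightarrow{D}\mathcal N_d(0,\Sigma^{-1}\Gamma\Sigma^{-1}).\tag{S.8}$$

Insert (S.5) and $NS(0)=\mathbb E[W^n]$. Finally, $Ne_n\to0$ if $nh^{2p+5}=O(1)$. ∎

### S1.3. Proof of Lemma S1.1

(i) Let $f$ be log-concave. Then $\varphi$ is convex, is minimal at $0$, and grows at least linearly. Choose $V$ so small that $z_u(y)$ lies between $y/\sqrt c$ and $y\sqrt c$ for $u\in V$ and $|y|\ge1$. On each half-line, $\varphi$ and $|\varphi'|$ are non-decreasing in $|z|$, and $|\varphi(z)|\le|\varphi(0)|+|z\varphi'(z)|$. The first two bounds therefore hold with

$$\overline g(y)=Cg(y/\sqrt c),\qquad G(y)=C(1+|y|)\big(1+|\varphi'(y\sqrt c)|\big),$$

and $\int G^2\overline g<\infty$ by (B1). Inequality (S.1) follows from

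$$\varphi(z_w)\ge\varphi(z_u)+\varphi'(z_u)(z_w-z_u),\qquad z_w-z_u=(\nabla_uz_u)^T(w-u)+O\big((1+|y|)|w-u|^2\big).$$

For a Student-t density, $\chi$ is bounded and continuous, with $|\chi'(z)|\le C/(1+|z|)$ for $z\ne0$. So $\psi(y;\cdot)$ is bounded and Lipschitz on $V$, uniformly in $y$. Take $\overline g=Cg$ and $G(y)=C\{1+\ln(1+|y|)\}$.

(ii) In both cases $g(z)\le C\min(1,|z|^{-1-\kappa})$ for some $\kappa>0$. Take logarithms.

(iii) By (i), the map $w\mapsto g_w(y)$ is Lipschitz on $V$ with constant $CG(y)\overline g(y)$. At any given $w$ it has gradient $\psi(y;w)g_w(y)$ for almost all $y$. We may thus differentiate both $\int g_w=1$ and $\zeta(w)=\int\chi g_w$ under the integral sign, which gives

$$\zeta(0)=0,\qquad\zeta'(w)=\int\chi(y)\chi(z_w(y))^Tg_w(y)\,dy\;D(w).$$

Substitute $s=\rho_\alpha(z)$ on each half-line. The two contributions to $\int\varphi'(z)H(\rho_\alpha(z))\,dz$ cancel whenever the integrand is integrable. Both $g_{(0,w_2)}$ and $\chi_2g$ are, almost everywhere, functions of $\rho_\alpha$. Hence $\zeta_1(0,w_2)=0$ and $\int\chi_1\chi_2g=0$. The same substitution, with $\zeta(0)=0$, gives $\int\chi_1^2g=2\alpha(1-\alpha)\gamma_1$ and $\int\chi_2^2g=2\gamma_3-1$. These are positive, because neither component of $\chi$ vanishes almost everywhere.

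It follows that $\zeta'(w)=\mathcal I(0)+O(|w|+Q(w))$, where, with $T=z_w$,

$$Q(w)=\int|\chi(Ty)-\chi(y)|\,|\chi(Ty)|\,g_w(y)\,dy.$$

We bound $Q(w)$ for small $w\neq0$ by telescoping. The iterate $T^j$ equals $z_{w^{(j)}}$, with $w^{(j)}=(w_1\sum_{0\le i<j}e^{iw_2},\,jw_2)$. This point lies in $V$ for all $j\le J$, where $J\ge1/(C|w|)$. Replacing $y$ by $T^{j-1}y$ gives, for $1\le j\le J$,

$$Q(w)=\int|\chi(T^jy)-\chi(T^{j-1}y)|\,|\chi(T^jy)|\,g_{w^{(j)}}(y)\,dy\le C\int|\chi(T^jy)-\chi(T^{j-1}y)|\,G\overline g\,dy.$$

The sequence $y,Ty,\dots,T^Jy$ is monotone, since $T$ is increasing. Each component of $\chi$ has at most three monotone pieces. So the $J$ absolute increments sum to at most $CG(y)$. Therefore $JQ(w)\le C\int G^2\overline g$, and $Q(w)=O(|w|)$.

Finally, a change of variable gives

$$\lambda(u,w)=D(u)\,\zeta\big(D(u)(w-u)\big).$$

After shrinking $V$, the assertions on $\lambda$ follow from the chain rule and $D(u)\mathcal I(0)D(u)=\mathcal I(u)=\mathcal I(w)+O(|u-w|)$. ∎

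### S1.4. Proof of Lemma S1.2

Assume $\xi\ne0$, and consider the ball with centre $\tau+2\eta m\,\xi/|\xi|$ and radius $\eta m$. On this ball,

$$\xi^T(t-\tau)\ge\eta m|\xi|,\qquad|t-\tau|\le3\eta m\le m,\qquad1+|t|\le2m.$$

The hypothesis, divided by $\eta m^2$, gives $|\xi|/m\le9\eta A+A'/\eta+3|R(t)|/m$. Average over the ball, whose volume is a constant times $(\eta m)^d$, and use $m^{-d-1}\le2^{d+1}(1+|t|)^{-d-1}$. ∎

### S1.5. Proof of Theorem 3.2

By (2), the entry of $K(s)\Sigma^{-1}Z(s)^T$ in row $(r,v)$ and column $r$ is $K_{v,k}(s)/\{v!\,\omega_r(x_0)\}$. The other entry of that row is zero. So (S.8) gives

$$Nv!\,(\widehat a_{rv}-a^*_{rv})\xrightarrow{D}\mathcal N(0,\sigma_{r,v}^2).$$

It remains to expand $v!\,a^*_{rv}=P_r^{(v)}(0)$, where $P=Za^*$.

Put $\Delta=\delta-P=O(h^{p+1})$, and let $\|\cdot\|$ be the supremum norm on $[-1,1]$. By Lemma S1.1(iii), the mean score at $u_{a^*}(s)$ is $\mathcal I(\theta(x_0+hs))\Delta+O(|\Delta|^2)$. In the first component the error is $O(|\Delta||\Delta_1|)$, since that component vanishes when $\Delta_1=0$. Thus $S(a^*)=0$ implies, for $0\le v\le k$,

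$$\int K_{v,k}(s)\,\omega_r(x_0+hs)\,\Delta_r(s)\,ds=\begin{cases}O(h^{p+1}\|\Delta_1\|),&r=1,\\O(h^{2p+2}),&r=2.\end{cases}$$

For $r=1$, property (2) gives $\|P_1\|\le C\|\delta_1\|+Ch\|\Delta_1\|$, whence $\|\Delta_1\|=O(h^{p_1+1})$. The right-hand side is therefore $O(\varepsilon_r)$ for both values of $r$. In the same way, $\|\Delta_r\|=O(h^{k+1}+\varepsilon_r)$. With $c_r=\omega_r'(x_0)/\omega_r(x_0)$, we obtain

$$P_r^{(v)}(0)=\int K_{v,k}\,\delta_r\,ds+hc_r\int sK_{v,k}\,(\delta_r-P_r)\,ds+o(h^{k+2})+O(\varepsilon_r).$$

Here $\delta_r(s)=\theta_{r,k+1}(hs)^{k+1}+\theta_{r,k+2}(hs)^{k+2}+o(h^{k+2})$. To first order, therefore,

$$P_r^{(v)}(0)=h^{k+1}\theta_{r,k+1}M_{v,k+1}+O(h^{k+2}+\varepsilon_r).$$

By (2), $\int sK_{v,k}P_r\,ds=vP_r^{(v-1)}(0)+M_{v,k+1}P_r^{(k)}(0)/k!$. Substituting the first-order values gives

$$\begin{aligned}v!\,a^*_{rv}={}&h^{k+1}\theta_{r,k+1}M_{v,k+1}\\&+h^{k+2}\Big[\theta_{r,k+2}M_{v,k+2}+c_r\theta_{r,k+1}\Big(M_{v,k+2}-vM_{v-1,k+1}-\frac{M_{v,k+1}M_{k,k+1}}{k!}\Big)\Big]\\&+o(h^{k+2})+O(\varepsilon_r).\end{aligned}\tag{S.9}$$

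Since $K$ is symmetric, uniqueness in (2) gives $K_{v,k}(-s)=(-1)^vK_{v,k}(s)$. Hence $M_{v,j}=0$ when $v+j$ is odd. If $k-v$ is odd, the square bracket vanishes. If $k-v$ is even, then $M_{v,k+1}=0$. These are cases (i) and (ii). ∎

### S1.6. Proof of Theorem 3.3

With $\theta(x_0)=0$, we have $\widehat q_\beta(x_0)-q_\beta(x_0)=F(\widehat a)$, where $F(a)=a_{10}+C_\alpha(\beta)(e^{a_{20}}-1)$. The covariance matrix in (S.8) is block diagonal, and $a^*\to0$. So the mean value theorem gives

$$N\{F(\widehat a)-F(a^*)\}\xrightarrow{D}\mathcal N(0,\sigma_q^2).$$

Moreover, $F(a^*)=a^*_{10}+C_\alpha(\beta)a^*_{20}+O(h^{2p+2})$. Now apply (S.9). ∎

## S2. Why the published statements need modification

This section is not used in the proofs. Throughout, $x_0=0$, $\alpha=1/2$, and $K$ is uniform on $[-1,1]$. The examples satisfy the assumptions of [1], with (A6) read for $r=s$ and $y\ne u_1$. In Examples 2 and 3, $f$ is standard normal. By (S.8), a non-random centring is then valid only if it differs from $a^*$ by $o(1/N)$.

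**Example 1: finite Fisher information is not enough.** Construct, one unit interval at a time, a smooth even function $\Phi$ with $\Phi(0)=0$, $\Phi''>0$ and

$$\Phi'(j+1)=e^{\Phi(j)/2},\qquad j=0,1,\dots$$

Let $f\propto e^{-\Phi}$. For $s\ge0$ we have $\Phi'(s)\le e^{\Phi(s)/2}$ and $s\le1+\Phi(s)$. Hence

$$\int_0^\infty(1+s^2)\Phi'^2e^{-\Phi}\,ds\le C\int_0^\infty(1+\Phi)^2\,\Phi'e^{-\Phi/2}\,ds<\infty,$$

so $\gamma_1,\gamma_2,\gamma_3$ are finite.

On the other hand, $\Phi(j+2)\ge\Phi(j)+e^{\Phi(j)/2}\ge2\Phi(j)$. For $s\in[j-1,j]$ and $j\ge1$, this gives $\Phi'(s+4)\ge\Phi'(j+3)\ge e^{\Phi(s)}$. So $\int_0^\infty\Phi'(cs)f(s)\,ds=\infty$ for every $c>1$. Take a uniform design, $p_1=p_2=1$, $\theta_1=0$ and $\theta_2(x)=x^2$. Then $\overline\theta=0$, and the $(2,0)$ entry of $\mathbb E[W^n]$ is $+\infty$ for every $n$.

**Example 2: large bandwidths.** Take $p_1=p_2=1$, $\theta_1(x)=x^2$ and $\theta_2=0$. Near $0$, let $f_X(x)=f_X(0)(1+x_+^{1+\gamma})$, with $0<\gamma<1$. Then $\Lambda=0$, and the weighted equation in Section S1.5 reads

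$$\int K_{v,1}(s)\big(1+h^{1+\gamma}s_+^{1+\gamma}\big)\{h^2s^2-P_1(s)\}\,ds=O(h^4),\qquad v=0,1.$$

Hence $P_1=h^2/3+O(h^{3+\gamma})$. Since $K_{1,1}(s)=3s/2$,

$$a^*_{11}=\tfrac32h^{3+\gamma}\int_0^1s^{2+\gamma}\big(s^2-\tfrac13\big)\,ds+O(h^4),$$

and the integral is positive.

Theorem 4.1 of [1] centres this coordinate at the same expression without the term $-\tfrac13$. Theorem 4.2(ii) of [1] centres it at $0$. Both statements fail when $nh^{7+2\gamma}\to\infty$. As $\gamma$ can be arbitrarily small, the exponent $2p+5=7$ cannot be increased here.

**Example 3: the quadratic remainder.** Take a uniform design, $p_1=0$, $p_2\in\{0,1\}$, $\theta_1(x)=x$ and $\theta_2=0$. Here

$$\lambda(u,w)=\Big(\tfrac14(w_1-u_1)e^{-2u_2},\ \ e^{2(w_2-u_2)}+\tfrac14(w_1-u_1)^2e^{-2u_2}-1\Big)^T.$$

So $a^*_{20}=\tfrac12\ln(1+h^2/12)$, and the other entries of $a^*$ vanish. The bias terms printed in [1] are zero. Its Theorem 4.2 for $r=2$, $v=0$, and its Theorem 4.3 for $\beta\ne\alpha$, therefore fail unless $nh^5\to0$. A bias term of order $h^{2p+2}$ also appears for smooth likelihoods in [6, Theorem 4].
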